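\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}

\begin{document}
\title{\bf Change Point Asymptotics with One Cumulant Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offline change point tests compare the data on the two sides of every candidate
break. For the conceptor method of Gade and Rodu, the null distribution of this
comparison was obtained from a strong Gaussian approximation for
$\mathcal{S}$-mixing sequences. We give a short, self-contained proof that does
without it. Each indicator is replaced by a continuous ramp of a finitely
dependent approximation, and one elementary cumulant bound then supplies both the
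Gaussian finite-dimensional limits and Kolmogorov's tightness condition. The
argument needs a mixing exponent greater than $1$, where the earlier one needs an
exponent greater than $4$. Two misprints in the original statement are corrected,
and each is shown to make that statement false. A brief proof of consistency of
the change point estimate is included.
\end{abstract}

\section{Introduction}
An offline change point procedure receives a complete time series and decides
whether, and where, its distribution shifts. In the conceptor change point (CCP)
method of \citet{gade23}, echo state networks reduce a multivariate series to
scalar similarity scores $S_1,\ldots,S_T\in[0,1]$, and the scores are scanned with
a weighted Kolmogorov--Smirnov statistic. The main theorem of that paper gives the
limiting distribution of the statistic when no change occurs. This paper
contributes an elementary proof of that theorem.

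Only the at most one change point (AMOC) setting is treated. The scores have
distribution function $\F$ through time $\tau$ and $\mathcal{G}$ afterward, and
the hypotheses are
\begin{equation}
H_0:\F=\mathcal{G},\qquad H_A:\F\neq\mathcal{G}.
\end{equation}
As in the original work, every assumption is placed on the scores, so the networks
play no further role.

\subsection{Change Point Detection Under Dependence}
Kolmogorov--Smirnov change point statistics are functionals of the sequential
empirical process; see \citet{csorgo97} for independent data and \citet{inoue01}
for mixing data. \citet{gade23} adapt the weighted approximation argument of
\citet{csorgo97}. They apply the almost sure Gaussian approximation of
\citet{berkes09} to each half of the sample, join the two Gaussian processes, and
control the weight with an integral test. Because the weight is bounded away from
zero, the continuous mapping theorem could replace the last two steps. That
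shortcut leaves the whole difficulty inside the strong approximation, which is
the main result of \citet{berkes09}. Here the required functional limit theorem
is proved from the definition of $\mathcal{S}$-mixing.

Closely related results hold under other kinds of dependence. For strong mixing
coefficients of order $n^{-a}$ with $a>1$, \citet[Theorem~7.2]{rio00} proves the
empirical central limit theorem, and \citet{bucher15} passes from that theorem to
its sequential form with an Ottaviani inequality. \citet{dedecker26} extend this
passage to general function classes. These results do not apply here, because
$\mathcal{S}$-mixing does not imply strong mixing. For instance, with fair coin
flips $\varepsilon_t\in\{0,1\}$, the sequence
$\sum_{j\geq0}2^{-j-1}\varepsilon_{t-j}$ is $\mathcal{S}$-mixing, yet each term
determines the entire past. \citet{dedecker13} obtain a strong approximation with
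exponent $a>1$ under a third condition, which they note is not directly
comparable with $\mathcal{S}$-mixing. Estimation of $\tau$ from weighted distances
between empirical distributions goes back to \citet{carlstein88} and
\citet{dumbgen91}, and \citet{benhariz07} treat dependent data.

\subsection{Ramps and Cumulants}
The tools used below are known. Bounding covariances through finitely dependent
approximations is standard \citep{billingsley68,berkes09}. Lipschitz substitutes
for indicators are central to \citet{dehling09} and \citet{dehling14}, who combine
them with moment bounds, a separate central limit theorem, and a chaining
argument designed for the purpose. Blocks slightly shorter than $\sqrt T$ appear
in \citet{bucher15}. Proving normality by counting the nonzero joint cumulants of
locally dependent variables is the method of \citet{janson88}, and
Lemma~\ref{lem:cum} is a variance-sensitive form of his estimate.

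The simplification comes from the way these tools are combined. The data are
approximated and smoothed once, at a single scale. The resulting process has
continuous paths and moments of every order under control, so Kolmogorov's
criterion applies to it directly. No Gaussian coupling, maximal inequality, or
central limit theorem for dependent data is imported.

\section{Methodology}
Time is counted from the end of the training window. Let $\hat\F_{1:t}$ and
$\hat\F_{(t+1):T}$ be the empirical distribution functions of $S_1,\ldots,S_t$
and $S_{t+1},\ldots,S_T$. For $\kappa\in(0,\frac12)$, put
$q(\delta)=\max\{\sqrt{\delta(1-\delta)},\kappa\}$ and
\begin{equation}\label{eq:stat}
K_t=\frac{t(T-t)}{T^2\,q(t/T)}\sup_{s\in[0,1]}
\left|\hat\F_{1:t}(s)-\hat\F_{(t+1):T}(s)\right|,
\qquad K=\max_{1\leq t<T}K_t .
\end{equation}
The CCP statistic is $K$, and the estimate $\hat\tau$ is a maximizer of $K_t$.
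With $I_i(s)=\mathbf 1\{S_i\leq s\}$, clearing denominators gives the CUSUM form
\begin{equation}\label{eq:cusum}
\frac{t(T-t)}{T}\left(\hat\F_{1:t}(s)-\hat\F_{(t+1):T}(s)\right)
=\sum_{i=1}^tI_i(s)-\frac tT\sum_{i=1}^TI_i(s).
\end{equation}

The analysis of Equation~\ref{eq:cusum} rests on one choice of scale. Suppose
that passing to a $2m$-dependent sequence costs $m^{-a}$ per indicator. After
division by $\sqrt T$, the total cost is $\sqrt T\,m^{-a}$, while a block of $2m$
terms has size at most of order $m/\sqrt T$. The two quantities agree at
$m=T^{1/(1+a)}$, and when $a>1$ both are negative powers of $T$.

\section{Theory}
\subsection{Limiting Distribution Under the Null Hypothesis}\label{ss:null}
The dependence condition is due to \citet{berkes09}.

\begin{definition}\label{def:smix}
A sequence $(S_t)_{t\in\mathbb Z}$ is $\mathcal S$-mixing with rates
$\gamma_m,\delta_m\to0$ if there are random variables $S_{tm}$,
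$t\in\mathbb Z$, $m\in\mathbb N$, with two properties.
\begin{enumerate}
\item[(1)] $P(|S_t-S_{tm}|\geq\gamma_m)\leq\delta_m$ for all $t$ and $m$.
\item[(2)] If $\mathcal I_1,\ldots,\mathcal I_r$ are intervals of integers and
$\operatorname{dist}(\mathcal I_k,\mathcal I_l)>m_k+m_l$ for $k\neq l$, then the
vectors $(S_{jm_k})_{j\in\mathcal I_k}$, $1\leq k\leq r$, are independent.
\end{enumerate}
\end{definition}

Property (2) is used only to say that, for each $m$, the sequence $(S_{tm})_t$ is
\emph{$2m$-dependent}: two stretches at distance greater than $2m$ are
independent. This sequence is not assumed to be stationary. A distribution
function is Lipschitz of order $C$ if $|\F(s)-\F(s')|\leq L|s-s'|^C$ for some $L$
and all real $s,s'$. Since $\F$ is not constant, this forces $C\leq1$.

\begin{theorem}\label{thm:null}
Let $(S_t)$ be stationary, with distribution function $\F$ Lipschitz of order
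$C>0$. Suppose it is $\mathcal S$-mixing with $\gamma_m=m^{-a/C}$ and
$\delta_m=m^{-a}$ for some $a>1$. Then the series
\[
\Gamma(s,s')=\sum_{k\in\mathbb Z}g_k(s,s'),\qquad
g_k(s,s')=\Cov\big(I_0(s),I_k(s')\big),
\]
converges absolutely, and there is a centered Gaussian process $\mathcal K$ on
$[0,1]^2$ with continuous paths and
\begin{equation}\label{eq:bridge}
\E\left[\mathcal K(s,\delta)\,\mathcal K(s',\delta')\right]
=(\delta\wedge\delta'-\delta\delta')\,\Gamma(s,s').
\end{equation}
For every $\kappa\in(0,\frac12)$, as $T\to\infty$,
\begin{equation}\label{eq:limit}
\sqrt T\,K\xrightarrow{D}
\sup_{\delta\in[0,1]}\sup_{s\in[0,1]}|\mathcal K(s,\delta)|/q(\delta),
\end{equation}
and the limit is finite almost surely.
\end{theorem}

This is Theorem~1 of \citet{gade23} with the threshold $4$ lowered to $1$ and with
two misprints corrected.

First, the covariance is printed there with the factor $\delta\wedge\delta'$. The
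right side of Equation~\ref{eq:cusum} vanishes at $t=T$, so the limit is a bridge
in $\delta$, as is the process constructed in their proof. The printed factor
gives the wrong limit law unless $\Gamma$ vanishes on $[0,1]^2$.

Second, the rates are printed as $\gamma_m=m^{-AC}$ and $\delta_m=m^{-A}$ with
$A>4$. An error $\gamma_m$ moves $\F$ by up to $L\gamma_m^C$, so the rate that
matches $\delta_m$ is $\gamma_m=m^{-A/C}$. The two agree when $C=1$.
Theorem~\ref{thm:null} covers the corrected rate for every $C$, by taking $a=A$.
Taking $a=AC^2$, it also covers the rate exactly as printed whenever $AC^2>1$,
which includes all $A>4$ and $C\geq\frac12$. Some correction is unavoidable for
small $C$, since the printed hypotheses allow $\Gamma$ to be infinite when
$AC<\frac12$. No claim is made about the printed rate for the remaining pairs
$(A,C)$. The supplement proves the theorem and verifies both misprints.

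\subsection{Consistent Change Point Estimation}
Under the alternative, the two pieces of the sample are distributed as initial
stretches of two fixed stationary ergodic sequences, with distribution functions
$\F$ and $\mathcal G$. The pieces may depend on each other in any way.

\begin{theorem}\label{thm:cons}
Suppose $\theta=\sup_{s\in[0,1]}|\F(s)-\mathcal G(s)|>0$. Let
$\kappa\in(0,\frac12)$, and let $\tau=\tau_T$ satisfy
$|\tau-\frac T2|\leq\frac T2\sqrt{1-4\kappa^2}$. Then
$(\hat\tau-\tau)/T\xrightarrow{P}0$.
\end{theorem}

This is Theorem~2 of \citet{gade23}, with consistency measured on the rescaled
time axis as in their proof. Their argument checks stochastic equicontinuity in
six cases. The one in the supplement reads uniform convergence directly from
Equation~\ref{eq:cusum}.

\section{Discussion}
The null limit of the CCP statistic follows from summable covariances and a
finitely dependent approximation whose range is polynomially smaller than
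$\sqrt T$. Of the weight $q$, the proof of Theorem~\ref{thm:null} uses only that
it is continuous and positive on $[0,1]$. The method does not recover the almost
sure approximation of \citet{berkes09}, which has further consequences such as
laws of the iterated logarithm. Weights that vanish at the endpoints, and the
validity of the block bootstrap used to calibrate the CCP test, would need
separate arguments.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Proofs}
Theorem~\ref{thm:null} rests on two lemmas. Lemma~\ref{lem:ramp} compares
indicators with ramps, and Lemma~\ref{lem:cum} bounds the cumulants of a finitely
dependent sum. The classical facts we cite are listed at the end of the
supplement.

We write $c$ for a constant that depends only on $a$, $C$ and $L$ and may change
from line to line. A subscript marks further dependence. We use repeatedly that
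$|\Cov(Y,Y')|\leq2\,\E|Y|$ when $|Y'|\leq1$. Define
\[
\phi(z)=\min\{1,\max\{z,0\}\},\qquad
J_{im}(s)=\phi\!\left(\frac{s-S_{im}}{\gamma_m}\right),\qquad
B_{im}=\mathbf 1\{|S_i-S_{im}|\geq\gamma_m\}.
\]

\begin{lemma}\label{lem:ramp}
Under the assumptions of Theorem~\ref{thm:null}, for all $i,j,k\in\mathbb Z$,
$m\in\mathbb N$ and $s,s'\in\mathbb R$,
\begin{gather}
I_i(s-2\gamma_m)-B_{im}\leq J_{im}(s)\leq I_i(s+2\gamma_m)+B_{im},
\label{eq:sandwich}\\
\E|J_{im}(s)-I_i(s)|\leq cm^{-a},\label{eq:L1}\\
|g_k(s,s')|\leq c(1+|k|)^{-a},\label{eq:decay}\\
\left|\Cov\big(J_{im}(s),J_{jm}(s')\big)-g_{j-i}(s,s')\right|
\leq c(m+|i-j|)^{-a}.\label{eq:cov}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ramp}]
Equation~\ref{eq:sandwich} is trivial if $B_{im}=1$. If $B_{im}=0$, then
$S_i\leq s-2\gamma_m$ forces $J_{im}(s)=1$ and $S_i>s+2\gamma_m$ forces
$J_{im}(s)=0$, so it holds again. It follows that
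$|J_{im}(s)-I_i(s)|\leq I_i(s+2\gamma_m)-I_i(s-2\gamma_m)+B_{im}$. The right side
has mean at most $L(4\gamma_m)^C+\delta_m$, which gives Equation~\ref{eq:L1}.

By Equation~\ref{eq:L1}, the left side of Equation~\ref{eq:cov} is always at most
$cm^{-a}$. When $|i-j|>2m$ the two ramps are independent, and that left side
equals $|g_{j-i}(s,s')|$. Choosing $m=\lfloor|k|/3\rfloor$ therefore proves
Equation~\ref{eq:decay} for $|k|\geq3$, and it is trivial for $|k|\leq2$.
Equation~\ref{eq:cov} now follows from the bound $cm^{-a}$ if $|i-j|\leq2m$, and
from Equation~\ref{eq:decay} otherwise.
\end{proof}

\begin{lemma}\label{lem:cum}
Let $\zeta_1,\ldots,\zeta_T$ be $2m$-dependent with $|\zeta_i|\leq1$, and put
\[
Z=\frac1{\sqrt T}\sum_{i=1}^T(\zeta_i-\E\zeta_i),\qquad
v=\frac1T\sum_{i,j=1}^T|\Cov(\zeta_i,\zeta_j)|,\qquad b=\frac m{\sqrt T}.
\]
For $r\geq2$, the $r$th cumulant satisfies $|\cum_r(Z)|\leq c_r\,v\,b^{r-2}$.
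Consequently, $\|Z\|_p\leq c_p(\sqrt v+b)$ for every even $p$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cum}]
Cut $\{1,\ldots,T\}$ into consecutive blocks of length $2m$, the last possibly
shorter, and write $Z=\sum_kZ_k$ accordingly. Then $|Z_k|\leq4b$ and
$\sum_k\E Z_k^2\leq v$. By multilinearity,
\[
\cum_r(Z)=\sum_{k_1,\ldots,k_r}\cum(Z_{k_1},\ldots,Z_{k_r}).
\]
A term vanishes unless $\{k_1,\ldots,k_r\}$ is a set of consecutive integers,
since a skipped block splits its arguments into two independent groups. A given
index $k$ thus occurs in at most $(2r)^r$ nonzero terms. By
Equation~\ref{eq:partitions} and H\"older's inequality, each term has absolute
value at most $c_r\max_j\E|Z_{k_j}|^r$. Hence
\[
|\cum_r(Z)|\leq c_r\sum_k\E|Z_k|^r\leq c_r(4b)^{r-2}v .
\]
In particular $|\cum_r(Z)|\leq c_r(\sqrt v+b)^r$. The moment bound follows because
$\cum_1(Z)=0$ and $\E Z^p$ is a sum of products of cumulants whose orders add up
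to $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Equation~\ref{eq:decay} shows that $\Gamma$ converges absolutely. Set
$m=\lceil T^{1/(1+a)}\rceil$ and $\eta=\frac{a-1}{2(a+1)}>0$, so that
\begin{equation}\label{eq:scale}
m/\sqrt T+\sqrt T\,m^{-a}\leq cT^{-\eta}.
\end{equation}
The weights $w_i(\delta)=\phi(T\delta-i+1)$, $1\leq i\leq T$, are nondecreasing in
$\delta\in[0,1]$, sum to $T\delta$, and equal $\mathbf 1\{i\leq t\}$ at
$\delta=t/T$. For $x=(s,\delta)$ in $\mathcal D=[-1,2]\times[0,1]$, define the
continuous processes
\[
\xi_i(x)=w_i(\delta)J_{im}(s),\qquad
X_T(x)=\frac1{\sqrt T}\sum_{i=1}^T\big(\xi_i(x)-\E\xi_i(x)\big).
\]
Each $\xi_i$ is a function of $S_{im}$, so the $\xi_i$ are $2m$-dependent. By
Equations~\ref{eq:decay} and~\ref{eq:cov},
\begin{equation}\label{eq:xicov}
\left|\Cov\big(\xi_i(x),\xi_j(x')\big)\right|\leq c(1+|i-j|)^{-a}.
\end{equation}

\emph{Step 1: finite-dimensional distributions.} Summing Equation~\ref{eq:cov}
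gives
\[
\Cov\big(X_T(x),X_T(x')\big)
=\frac1T\sum_{i,j=1}^Tw_i(\delta)w_j(\delta')\,g_{j-i}(s,s')+O(m^{1-a}).
\]
For each $k$, the total coefficient of $g_k(s,s')$ lies in $[0,1]$ and tends to
$\delta\wedge\delta'$. By dominated convergence, the covariance tends to
$(\delta\wedge\delta')\Gamma(s,s')$.

Take a finite combination $Z=\sum_l\lambda_lX_T(x_l)$ with
$\sum_l|\lambda_l|\leq1$, and apply Lemma~\ref{lem:cum} to
$\zeta_i=\sum_l\lambda_l\xi_i(x_l)$. Here $v\leq c$ by Equation~\ref{eq:xicov} and
$b\to0$, so every cumulant of order at least three tends to zero. By the method of
moments and the Cram\'er--Wold device, the finite-dimensional distributions of
$X_T$ converge to centered Gaussian laws with covariance
$(\delta\wedge\delta')\Gamma(s,s')$.

\emph{Step 2: tightness.} Let $x,x'\in\mathcal D$ and $h=|x-x'|\leq4$. Apply
Lemma~\ref{lem:cum} to $\zeta_i=\xi_i(x)-\xi_i(x')$, for which
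$Z=X_T(x)-X_T(x')$. With $\mu=h^C+m^{-a}\leq5$, Equation~\ref{eq:L1} gives
\[
\frac1T\sum_{i=1}^T\E|\zeta_i|
\leq|\delta-\delta'|+|\F(s)-\F(s')|+cm^{-a}\leq c\mu .
\]
Bound $|\Cov(\zeta_i,\zeta_j)|$ by $2\,\E|\zeta_i|$ when
$|i-j|\leq\ell=\lceil\mu^{-1/a}\rceil$, and by Equation~\ref{eq:xicov} otherwise.
Then $v\leq c(\ell\mu+\ell^{1-a})\leq c\mu^{(a-1)/a}$, and therefore
\[
\|Z\|_p\leq c_p\left(h^{C(a-1)/(2a)}+m^{-(a-1)/2}+m/\sqrt T\right)
\leq c_p\left(h^{C\eta}+T^{-\eta}\right).
\]
If $h>T^{-4/C}$, then $T^{-\eta}\leq h^{C\eta/4}$. If $h\leq T^{-4/C}$, we use
instead that $\phi$ is $1$-Lipschitz, which gives
$|Z|\leq2\sqrt T(T+\gamma_m^{-1})h\leq cT^{2/C}h\leq ch^{1/2}$. In both cases,
\[
\|X_T(x)-X_T(x')\|_p\leq c_p|x-x'|^{C\eta/4}.
\]
Since $X_T(0,0)=0$, Kolmogorov's criterion with an even $p>8/(C\eta)$ shows that
$(X_T)$ is tight in the space $\mathcal C(\mathcal D)$ of continuous functions.
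With Step~1, this yields $X_T\xrightarrow{D}W$ in $\mathcal C(\mathcal D)$, where
$W$ is a continuous centered Gaussian process with covariance
$(\delta\wedge\delta')\Gamma(s,s')$.

\emph{Step 3: return to the statistic.} Let
$R_T(s,\delta)=T^{-1/2}\sum_{1\leq i\leq T\delta}(I_i(s)-\F(s))$, and take $T$ so
large that $2\gamma_m\leq1$. Equation~\ref{eq:sandwich} at $s\pm2\gamma_m$ gives
\[
J_{im}(s-2\gamma_m)-B_{im}\leq I_i(s)\leq J_{im}(s+2\gamma_m)+B_{im}.
\]
Also, $|\E J_{im}(s\pm2\gamma_m)-\F(s)|\leq cm^{-a}$ by Equation~\ref{eq:L1} and
the Lipschitz condition. Summing over $i\leq t$ shows that, for all $s\in[0,1]$
and $\delta=t/T$ with $1\leq t\leq T$,
\[
X_T(s-2\gamma_m,\delta)-\rho_T\leq R_T(s,\delta)
\leq X_T(s+2\gamma_m,\delta)+\rho_T,
\]
where $\rho_T=T^{-1/2}\sum_{i=1}^TB_{im}+c\sqrt T\,m^{-a}$. By
Equation~\ref{eq:scale}, $\E\rho_T\to0$. By tightness, the modulus of continuity
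of $X_T$ at distance $2\gamma_m$ tends to zero in probability. Hence
\begin{equation}\label{eq:close}
\max_{1\leq t\leq T}\sup_{s\in[0,1]}|R_T(s,t/T)-X_T(s,t/T)|\xrightarrow{P}0 .
\end{equation}

Define $\Psi(f)=\sup_{s,\delta\in[0,1]}|f(s,\delta)-\delta f(s,1)|/q(\delta)$, and
let $\Psi_T$ be the same supremum with $\delta$ restricted to
$\{t/T:1\leq t<T\}$. Equation~\ref{eq:cusum} says that $\sqrt T\,K=\Psi_T(R_T)$.
Since $q\geq\kappa$, Equation~\ref{eq:close} gives
$\Psi_T(R_T)-\Psi_T(X_T)\xrightarrow{P}0$. The maps $\Psi_T$ are all
$(2/\kappa)$-Lipschitz in the supremum norm, and $\Psi_T(f)\to\Psi(f)$ for
continuous $f$. The extended continuous mapping theorem therefore gives
$\Psi_T(X_T)\xrightarrow{D}\Psi(W)$.

This is Equation~\ref{eq:limit} with
$\mathcal K(s,\delta)=W(s,\delta)-\delta W(s,1)$, whose covariance is that of
Equation~\ref{eq:bridge}. The limit is the maximum of a continuous function on a
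compact set, and so it is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
For either of the two ergodic sequences, let $d_n$ be the supremum over $s$ of the
absolute value of the sum of its first $n$ centered indicators. The
Glivenko--Cantelli theorem gives $d_n=o(n)$ almost surely, and hence
$\max_{n\leq T}d_n=o(T)$ almost surely. Applying this to each piece,
\[
e_T=\frac1T\max_{t\leq T}\sup_{s\in[0,1]}
\left|\sum_{i=1}^t\big(I_i(s)-\E I_i(s)\big)\right|\xrightarrow{P}0 .
\]
Write $\delta=t/T$ and $\delta_*=\tau/T$. The right side of
Equation~\ref{eq:cusum} has mean
$T(\delta\wedge\delta_*-\delta\delta_*)(\F(s)-\mathcal G(s))$. Thus, for every $t$,
\[
|K_t-Q(\delta)|\leq\frac{2e_T}{\kappa},\qquad\text{where}\quad
Q(\delta)=\theta\,\frac{\delta\wedge\delta_*-\delta\delta_*}{q(\delta)} .
\]
The restriction on $\tau$ is equivalent to $\delta_*(1-\delta_*)\geq\kappa^2$, so
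$Q(\delta_*)=\theta\sqrt{\delta_*(1-\delta_*)}\geq\theta\kappa$. For
$\delta\leq\delta_*$, the inequality $q(\delta)\geq\sqrt{\delta(1-\delta)}$ gives
\[
\frac{Q(\delta)}{Q(\delta_*)}
\leq\sqrt{\frac{\delta(1-\delta_*)}{\delta_*(1-\delta)}}
\leq\sqrt{\frac{\delta}{\delta_*}}
\leq1-\frac{|\delta-\delta_*|}2 .
\]
Replacing $(\delta,\delta_*)$ by $(1-\delta,1-\delta_*)$ gives the same final
bound for $\delta\geq\delta_*$. Since $K_{\hat\tau}\geq K_\tau$,
\[
\frac{\theta\kappa}2\cdot\frac{|\hat\tau-\tau|}T
\leq Q(\delta_*)-Q(\hat\tau/T)\leq\frac{4e_T}{\kappa}\xrightarrow{P}0 .
\qedhere
\]
\end{proof}

\section*{The Two Misprints}
This section verifies the remarks in Section~\ref{ss:null}. The proofs above do
not depend on it.

\emph{The covariance.} Suppose $\Gamma^*=\max_{s\in[0,1]}\Gamma(s,s)>0$, as it is
for independent uniform scores. The printed covariance is that of $W$. On
$[0,1]^2$, the largest variance of $W/q$ is $\Gamma^*/\kappa^2$, attained at
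$\delta=1$, whereas the largest variance of $\mathcal K/q$ is $\Gamma^*$. By the
Gaussian tail formula below, $\sup|W|/q$ and $\sup|\mathcal K|/q$ have different
laws.

\emph{The rate.} Let $A>4$ and $0<AC<\frac12$. Take independent standard normal
variables $\varepsilon_t$, with distribution function $\Phi$, and set
\[
Y_t=\beta\varepsilon_t+\lambda\sum_{j\geq1}j^{-1}\varepsilon_{t-j},
\qquad S_t=\Phi(Y_t),
\]
where $\lambda>0$ is small and $\beta>0$ makes $\E Y_t^2=1$. Then $S_t$ is uniform
on $[0,1]$, so $\F$ is Lipschitz of order $C$. Define $S_{tm}$ by stopping the
series at $j=m$. Property (2) of Definition~\ref{def:smix} holds. The discarded
part is normal with variance at most $\lambda^2/m$, and $\Phi$ is $1$-Lipschitz.
Markov's inequality with $p=A/(\frac12-AC)$ gives
\[
P\left(|S_t-S_{tm}|\geq m^{-AC}\right)
\leq\lambda^p\,\E|\varepsilon_0|^p\,m^{-A}\leq m^{-A}
\]
for small $\lambda$, so the printed hypotheses hold. For $k\geq1$, the correlation
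$r_k$ of $Y_0$ and $Y_k$ is at least $\beta\lambda/k$. The normal orthant formula
gives $g_k(\frac12,\frac12)=\arcsin(r_k)/(2\pi)\geq\beta\lambda/(2\pi k)$. Thus
$\Gamma(\frac12,\frac12)=\infty$, and the asserted Gaussian limit does not exist.

\section*{Classical Results}
\begin{description}
\item[Cumulants] \citep[see][]{janson88}. For bounded random variables,
\begin{equation}\label{eq:partitions}
\cum(Y_1,\ldots,Y_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!
\prod_{V\in\pi}\E\prod_{j\in V}Y_j ,
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,r\}$. This expression is
multilinear, and it vanishes if the arguments split into two nonempty independent
groups. With $\cum_r(Z)=\cum(Z,\ldots,Z)$, one has
$\E Z^r=\sum_\pi\prod_{V\in\pi}\cum_{|V|}(Z)$. Centered variables whose variances
tend to $\sigma^2\geq0$ and whose higher cumulants all tend to zero converge in
distribution to $\mathcal N(0,\sigma^2)$.

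\item[Kolmogorov's criterion] \citep[Corollary~14.9]{kallenberg97}. Let $X_T$ be
continuous processes on a compact rectangle $\mathcal D\subset\mathbb R^2$ whose
values at one fixed point are tight. If
$\E|X_T(x)-X_T(x')|^p\leq M|x-x'|^{2+\epsilon}$ for constants $p,M,\epsilon>0$ and
all $T,x,x'$, then $(X_T)$ is tight in $\mathcal C(\mathcal D)$.

\item[Extended continuous mapping] \citep[Theorem~5.5]{billingsley68}. If
$X_T\xrightarrow{D}W$ in a separable metric space, and measurable real functions
satisfy $\Psi_T(f_T)\to\Psi(f)$ whenever $f_T\to f$, then
$\Psi_T(X_T)\xrightarrow{D}\Psi(W)$.

\item[Glivenko--Cantelli] \citep{tucker59}. The empirical distribution function
of a stationary ergodic real sequence converges uniformly to its marginal
distribution function, almost surely. This is used only for
Theorem~\ref{thm:cons}.

\item[Gaussian tails] \citep{marcus72}. If $G$ is a continuous centered Gaussian
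process on $[0,1]^2$ with largest variance $\sigma^2>0$, then
$y^{-2}\log P(\sup|G|>y)\to-1/(2\sigma^2)$ as $y\to\infty$. This is used only to
verify the first misprint.
\end{description}

\end{document}
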